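# Optimal Races for Bandit-Based Genetic Programming under Arbitrary Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A race tests $K$ noisy modifications of a program. With risk at most $\delta$, it must accept a modification of efficiency above $a$ whenever one has efficiency above $b$, and it must accept nothing of efficiency $a$ or less. Hoock and Teytaud proved that their race does this whatever rule selects the modification to simulate. They left its cost open.

We determine the optimal cost and keep the selection rule arbitrary. Let $V(\delta)$ be the mean duration of the best one-sided test of a single coin. Our race never uses more than $(1+o(1))KV(\delta)$ simulations, uniformly in $\delta\le1/2$, for all rewards in $[0,1]$ and all selection rules. The leading term cannot be lowered, even by a race that chooses its own simulations.

The selection rule matters at the second order. For small $\delta$, and up to powers of $\log K$, the optimal second-order term is $K^{3/5}\log(1/\delta)$ for arbitrary rules and $K^{1/2}\log(1/\delta)$ for the best rule.

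**Keywords:** genetic programming, racing algorithms, sequential tests, sample complexity.

## 1 Introduction

When mutations of a program can only be evaluated by noisy simulations, a genetic programming system makes two kinds of decisions:

- it selects the modification to simulate next;
- it decides when a modification is discarded or accepted.

Hoock & Teytaud (2010) separate the two. Their algorithm BGP makes only the second kind of decision, so the first can be left to a heuristic or to the scheduler of a cluster. Their Theorem 4.2 states that BGP terminates and is correct with probability $1-\delta$, for every selection rule, with $a=0.501$ and $b=0.504$. It gives no rate. Moreover, BGP pays for a union bound: if all rewards equal $a$, it runs for more than $K\log(K/\delta)/(2(b-a)^2)$ simulations.

Better rates are known when the algorithm also makes the selections. Write $L=\log(1/\delta)$, $\varepsilon=b-a$, and $D=\mathrm{kl}(a,b)$ for the Bernoulli divergence. The order $KL$ goes back to Feige *et al.* (1994) for the noisy OR function and to median elimination (Even-Dar *et al.*, 2006). For finding an $\varepsilon$-best arm, Hassidim *et al.* (2020) approach $KL/(2\varepsilon^2)$ in a regime where $K\ge1/\delta$. Zhu *et al.* (2023) obtain the sharp expected cost $(1+o(1))KL/D$ for noisy OR as $\delta\to0$; there $b=1-a$, and every efficiency is $a$ or $b$. Wang *et al.* (2024) discuss fixed-length versions in that model. For a single threshold, Degenne & Koolen (2019) give instance-dependent expected costs as $\delta\to0$, and Li & Cheung (2026) give non-asymptotic ones that are tight up to logarithms.

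We keep the hypotheses of Hoock and Teytaud: the selection rule is arbitrary, and efficiencies may lie between $a$ and $b$. We also bound the cost of every run, rather than its expectation. Let $N_{\rm any}$ be the least such bound for a race that works under all selection rules. Let $N_{\rm own}$ be the least bound for a race that comes with its own rule. We prove

$$KV(\delta)-O\big(\log\tfrac K\delta\big)\le N_{\rm own}\le N_{\rm any}\le KV(\delta)+O\big(K^{3/5}L\log^2K+K^{4/5}\log^4K\big),$$

where $V(\delta)=L/D+O(1)$ is defined in Section 2. Hence both costs are $(1+o(1))KV(\delta)$ as $K\to\infty$, uniformly in $\delta\le 1/2$. This includes a fixed risk such as $0.05$.

When $L\ge C\sqrt K\log K$, we also prove, up to powers of $\log K$,

$$N_{\rm any}-KV(\delta)\asymp K^{3/5}L,\qquad N_{\rm own}-KV(\delta)\asymp K^{1/2}L .$$

We know of no earlier sharp rate under arbitrary selection, and of no earlier separation of the two models.

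Section 2 collects bounds for one coin, and Section 3 defines races. Section 4 gives our algorithm and the main theorem. Section 5 proves the lower bounds and compares the two models.

## 2 Non-asymptotic bounds for one coin

Fix $0<a<b<1$. Constants, including those in $O(\cdot)$, depend only on $a$ and $b$. We assume $K\ge2$ and $0<\delta\le1/2$, and we set $\Lambda=\log(K/\delta)$.

We use three classical inequalities (Hoeffding, 1963).

- The average of $n$ independent bits is at distance at least $\Delta$ from its mean with probability at most $2e^{-2n\Delta^2}$.
- A martingale started at $0$, with increments in $[-G,G]$, reaches absolute value $x$ within $n$ steps with probability at most $2e^{-x^2/(2nG^2)}$.
- A hypergeometric variable of mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

Let $P_\mu$ be the law of a stream of Bernoulli$(\mu)$ bits. The log-likelihood ratio $Z_n$ of $b$ against $a$ starts at $0$. It rises by $u=\log\frac ba$ on a one and falls by $w=\log\frac{1-a}{1-b}$ on a zero. Its drift under $P_a$ is $-D$.

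A *test* is a randomized stopping time $\tau\ge0$ with $E_a\tau<\infty$. Stopping means rejecting the coin. The *risk* of the test is $P_b(\tau<\infty)=E_ae^{Z_\tau}$. Define

$$V(\beta)=\inf\{E_a\tau:\ \tau\text{ has risk at most }\beta\}.$$

The *closed* test with barrier $-h$ stops when $Z_n\le-h$, and the *open* one stops when $Z_n<-h$. For either test, let $v(z)$ be the mean remaining duration under $P_a$ from position $z$. The function $v$ is nondecreasing and vanishes where the test stops. Elsewhere, Wald's identity gives

$$\frac{z+h}D\le v(z)\le\frac{z+h+w}D. \tag{1}$$

For $h\ge0$, both tests have risk in $[e^{-h-w},e^{-h}]$. By coupling, they are no more likely to stop under $P_\mu$ with $\mu\ge b$ than under $P_b$. In particular, for every real $h$,

$$P_\mu(\exists n:\ Z_n\le-h)\le e^{-h}\qquad(\mu\ge b). \tag{2}$$

The optimality of barrier tests is classical (see Chow *et al.*, 1971). We prove the form that we need.

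**Lemma 2.1 (Optimal one-sided test).** *For $0<\beta<1$ there is an $h\ge0$ with $\log\frac1\beta-w\le h\le\log\frac1\beta$ such that a mixture of the two tests with barrier $-h$ has risk $\beta$ and mean duration $V(\beta)$. Moreover,*

$$\log\tfrac1\beta\le D\,V(\beta)\le\log\tfrac1\beta+w .$$

**Proof.** For $x>0$, let $f(x)=\inf_\tau E_a[\tau+xe^{Z_\tau}]$. This function is concave, hence continuous. The ratio $f(x)/x$ is nonincreasing, equals $1$ for $x\le1$, and tends to $0$. So $f(x)=x$ exactly on an interval $(0,x^*]$. Conditioning on the first step gives

$$f(x)=\min\{x,\ 1+E_af(xe^{Z_1})\}.$$

Take $x=x^*e^h$, and let $\tau$ be the closed test. Then $(n\wedge\tau)+f(xe^{Z_{n\wedge\tau}})$ is a nonnegative martingale, so $\tau$ attains $f(x)$ by Fatou's lemma. The open test is the almost sure limit of the closed tests with $h'\downarrow h$. By Fatou's lemma and continuity, it also attains $f(x)$.

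Choose $h$ with $P_b(\min_nZ_n<-h)\le\beta\le P_b(\min_nZ_n\le-h)$, and mix the two tests to get risk exactly $\beta$. The mixture attains $f(x)$, so no test of risk at most $\beta$ has a smaller mean. The bounds on $h$ follow from $\beta\in[e^{-h-w},e^{-h}]$. The upper bound on $V$ follows from (1). The lower bound follows from $E_ae^{Z_\tau}\ge e^{-DE_a\tau}$, which combines Jensen's inequality and Wald's identity. □

Mixing tests shows that $V$ is convex. Interpolating with $V(\delta/2)=O(\Lambda)$ gives

$$KV\big((1-\tfrac1K)\delta\big)-O(\Lambda)\le KV(\delta)\le KV\big((1+\tfrac1K)\delta\big)+O(\Lambda). \tag{3}$$

## 3 Racing algorithms

Let $S=\{1,\dots,K\}$ be the set of modifications. Each simulation of $s$ returns an independent reward from an unknown distribution on $[0,1]$. Its mean $\mu_s$ is the *efficiency* of $s$. A run has the following form.

> **While** some modification survives:
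>
> 1. The selection rule names a survivor, which is simulated once.
> 2. The race may discard survivors, or accept one survivor and exit.

Both parties may be randomized. The selection rule may use the whole past, including the past random choices of the race. The doubling batches of BGP correspond to rules that repeat their choice.

A race is *$\delta$-consistent* under a rule if, for all reward distributions, both of the following hold with probability at least $1-\delta$:

1. Any accepted modification has efficiency greater than $a$.
2. If some efficiency is at least $b$, then a modification is accepted.

The race has *budget* $N$ if it never uses more than $N$ simulations. Thus $N_{\rm any}$ is the least $N$ for which one race is $\delta$-consistent with budget $N$ under all rules. The number $N_{\rm own}$ is the least $N$ for which this holds for some race and some rule.

Hoock and Teytaud require property 2 only for efficiencies strictly above $b$. Our lower bounds hold for that definition too. They use only Bernoulli rewards, and with a finite budget the probability of each outcome is then continuous in the efficiencies.

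## 4 Theoretical analysis for genetic programming

We may assume that $K$ exceeds a large constant. For smaller $K$, simulate each modification $\lceil2\varepsilon^{-2}\log(2K/\delta)\rceil$ times and compare its average with $(a+b)/2$. This is $\delta$-consistent and costs $O(L)$.

We use the following conventions.

- Each reward $r$ is replaced by a Bernoulli$(r)$ bit. This preserves the efficiencies.
- A modification may have several *jobs*, each of which needs simulations. When the modification is selected, the simulation goes to its oldest unfinished job, with ties broken in a fixed order.
- The job is chosen before the reward is seen. We may therefore give every potential job of every modification its own independent *tape* of outcomes.
- The unknown quantity that drives the analysis is
$$Q=\sum_{s\in S}(\mu_s-a)_+^2 .$$

The race has two components. *Screening* applies the optimal test to every modification, and it stays close to its budget when $Q$ is small. *Scouts* look for a modification above $a$, and they succeed when $Q$ is large.

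For intermediate $Q$, an affordable scout is not reliable enough to replace screening. Its errors are independent of those of screening, however, so the two error probabilities multiply. This lets us relax the screening tests, and the simulations saved pay for validating the scout's candidates.

### 4.1 Screening

Apply Lemma 2.1 with $\beta=\delta'=(1-1/K)\delta$. Let $-h$ be the barrier and $p$ the weight of the open test. Assign the open test to a uniformly random set of $\lceil pK\rceil$ modifications, and the closed test to the others. Each modification then has a test of risk at most $\delta'$.

Let $N_0$ be the sum of the $K$ mean durations under $P_a$. By Lemma 2.1, (1) and (3),

$$KL/D\le N_0\le KV(\delta)+O(\Lambda).$$

By Hoeffding's inequality there is an integer $\bar n=O(\Lambda)$ such that $P_\mu(Z_{\bar n}\ge-h)\le e^{-4\Lambda}$ for all $\mu\le a$. A modification whose test is still running after $\bar n$ steps will be accepted. So there are at most $K\bar n$ screening steps.

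Let $t$ count the screening steps made so far. The *forecast* is

$$F=t+\sum_s v_s,$$

where $v_s$ is the current value of $v$ for the test of $s$. Initially $F=N_0$, and $F\ge t+1$ as long as some test is running. The algorithm may later move the barrier. The resulting jump of $F$ is not counted in the next lemma.

**Lemma 4.1 (Drift of the forecast).** *A screening step changes $F$ by at most $G=(u+2w)/D$. There is a constant $C_1$ such that, under any selection rule, the following holds with probability at least $1-2e^{-4\Lambda}$. For all $n$, any $n$ consecutive screening steps increase $F$ by at most*

$$C_1\big(\sqrt{n\Lambda Q}+\sqrt K\,\Lambda\big). \tag{4}$$

**Proof.** For a running test, $v(z)=1+a\,v(z+u)+(1-a)\,v(z-w)$. A step on $s$ with outcome $B$ therefore changes $F$ by $g(B-a)$, where $g=v(z+u)-v(z-w)$. By monotonicity and (1), $0\le g\le G$.

The terms $g(B-\mu_s)$ are martingale increments, and there are at most $K\bar n$ of them. With the stated probability, all their partial sums are $O(\sqrt K\Lambda)$ in absolute value.

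Each $s$ is screened at most $\bar n$ times. By the Cauchy–Schwarz inequality, any $n$ of the remaining terms $g(\mu_s-a)$ sum to at most $G\sqrt{n\bar nQ}$. □

For a parameter $A\ge\sqrt K$, put $Y=3C_1A\Lambda$. On the event of Lemma 4.1, for every $x>0$,

$$F\text{ grows by more than }Y\text{ within }2x\Lambda\text{ screening steps}\quad\Longrightarrow\quad Q\ge A^2/x . \tag{5}$$

### 4.2 Scouts

Our subroutine combines halving (Karnin *et al.*, 2013) with slowly decreasing thresholds, as in the biased-coin algorithms of Grossman & Moshkovitz (2020) and Gong & Sellke (2023). Random subsets are used in a similar way by Hassidim *et al.* (2020) and Suruga (2026) to handle inputs with many good candidates. As in asynchronous halving (Li *et al.*, 2020), we do not wait for a stage to finish. Since a race cannot pause a survivor, promotions here are immediate and go to the first arrivals.

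> **Function** $\mathit{ladder}(\eta,m,\ell)$, for $0<\eta\le\frac12$, $2\le m\le K$ and $\ell\ge2$.
>
> - Let $J$ be the largest integer with $2^{J+1}\le\min(m,\ell)$. Put $k_j=2^{J-j}$, $\Delta=\frac{\eta}{4(J+1)}$ and $\theta_j=a+\eta-2j\Delta$.
> - A uniformly random set of $\min(K,\lceil8K\ell/m\rceil)$ modifications enters rung $0$.
> - A modification entering rung $j\le J$ receives a job of $n_j=\big\lceil(\log(2K)+4\ell/k_j)/(2\Delta^2)\big\rceil$ simulations. It *passes* if their average is at least $\theta_j-\Delta$.
> - The first $k_j$ modifications to pass rung $j$ are promoted. If $j<J$, they enter rung $j+1$. The one promoted from rung $J$ is *nominated at scale $\eta$*.

> **Function** $\mathit{scout}(q,\ell)$, for $3\log K\le q\le K$ and $\ell\ge2$.
>
> - The scales are the numbers $\eta\in\{\frac12,\frac14,\dots\}$ with $\eta\ge\frac14\sqrt{q/K}$.
> - For each scale, put $m=q/(6\eta^2\log K)$. If $m\le K$, start $\mathit{ladder}(\eta,m,\ell)$.

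There are at most $\log K$ scales, and $m\ge2$ for each of them.

**Lemma 4.2 (Scouts).** *A scout uses $O(K\ell\log^5K/q)$ simulations. There is a failure event of probability at most $Ke^{-\ell}$, determined by the scout's own tapes and random sets, outside which the following hold for every order of simulation:*

1. *A nominee at scale $\eta$ has efficiency at least $a+\eta/2$.*
2. *If $Q\ge q$ and all jobs of the scout are completed, there is a nominee.*

**Proof.** *Cost.* Rung $0$ of a ladder has at most $36Kk_0/m$ entrants, and rung $j\ge1$ has at most $2k_j$. Since $k_0\le\ell$ and $J=O(\log K)$, the ladder costs

$$O\Big(\frac{K\ell\log K}{m\Delta^2}\Big)=O\Big(\frac{K\ell\log^4K}q\Big).$$

Summing over the scales gives the stated cost.

*Failure event.* Call the rung-$j$ tape of $s$ *misleading* if the average of its first $n_j$ bits is at distance at least $\Delta$ from $\mu_s$. This is defined for all $K$ modifications, whether or not they enter the rung. Each tape is misleading with probability at most $e^{-4\ell/k_j}/K$. A union bound over sets of size $\lceil k_j/4\rceil$ shows that rung $j$ has at least $k_j/4$ misleading tapes with probability at most $e^{-\ell}$.

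Suppose that at least $m$ modifications have efficiency at least $\theta_0$. Then at least $2k_0$ of them enter rung $0$, except with probability $e^{-\ell}$. Indeed, either all of $S$ enters, or the number of such entrants is hypergeometric with mean at least $8\ell$.

The failure event is the union of these exceptional events over all ladders and rungs. There are $O(\log^2K)\le K$ of them. Assume that none occurs.

*Property 1.* A modification that passes rung $j$ with a tape that is not misleading has efficiency at least $\theta_{j+1}$. Since $k_J=1$, no tape of rung $J$ is misleading. Finally, $\theta_{J+1}=a+\eta/2$.

*Property 2.* The modifications with $\mu_s-a<\frac12\sqrt{q/K}$ contribute at most $q/4$ to $Q$. Every other modification has $\mu_s-a\in[\eta,2\eta)$ for some scale $\eta$. So one scale contributes at least $3q/(4\log K)$, and it contains at least $3q/(16\eta^2\log K)\ge m$ modifications. In particular $m\le K$, and its ladder is started.

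We show by induction that rung $j$ of this ladder has at least $3k_j/2$ entrants of efficiency at least $\theta_j$. This holds for $j=0$. If it holds for $j$, more than $3k_j/2-k_j/4$ entrants pass, so exactly $k_j$ are promoted. Whichever they are, more than $3k_j/4=3k_{j+1}/2$ of them have efficiency at least $\theta_{j+1}$. This completes the induction, and the promotion from rung $J$ gives a nominee. □

To *validate* a nominee at scale $\eta$, give it a new job of $\lceil32\Lambda/\eta^2\rceil$ simulations. The validation succeeds if their average is at least $a+\eta/4$. Except with probability $2e^{-4\Lambda}$, this average is at distance less than $\eta/4$ from the efficiency, and we then call the tape *accurate*.

With an accurate tape, validation fails if $\mu_s\le a$ and succeeds if $\mu_s\ge a+\eta/2$. Summing over the scales, the validation of all nominees of $\mathit{scout}(q,\ell)$ costs at most $C_2K\Lambda/q$ for a constant $C_2$.

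### 4.3 The algorithm

Set

$$A=K^{3/5}\log K,\qquad R=C_3K^2/A^2,\qquad X=\{2^jR:\ j\ge0,\ 2^jR\Lambda\le N_0\}.$$

The set $X$ is nonempty, it has $O(\log K)$ elements, and their sum is $O(K)$. For $x\in X$, *phase $x$* consists of the screening steps $t$ with $x\Lambda\le N_0-t<2x\Lambda$. Phase $x$ has at most $2x\Lambda$ steps. Together, the phases cover all steps $t\le N_0-R\Lambda$.

Put $H=h+u\bar n=O(\Lambda)$ and

$$q_x=A^2/x,\qquad d_x=w+HR/x,\qquad\ell_x=d_x+4\log K,\qquad N_1=N_0+(|X|+1)Y.$$

Since $x\le N_0/\Lambda=O(K)$, we can choose the constant $C_3$ so that

$$C_2K\Lambda/q_x\le R\Lambda/2\qquad\text{for all }x\in X. \tag{6}$$

> **Algorithm SR (scouted race).**
>
> Start the $K$ screening jobs and set $\mathit{cap}=N_1$. For each $x\in X$, start $\mathit{scout}(q_x,\ell_x)$, called *scout $x$*. Also start $\mathit{scout}(q_R,4\Lambda)$, called the *reserve scout*.
>
> After each simulation, update the jobs and do the following.
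>
> 1. If a validation has succeeded, or a screening test is still running after $\bar n$ steps, accept that modification and exit.
> 2. If there has been no alarm, raise an *alarm of level $x$* when either
>    - the simulation was a screening step of phase $x$, and $F$ has grown by more than $Y$ during this phase; or
>    - scout $x$ has just made a nomination, and $N_0-t\ge x\Lambda$.
>
>    At the alarm, move the barrier of all running screening tests to $-h+d_x$, which may stop some of them. Set $\mathit{cap}=N_1-R\Lambda/2$.
> 3. Start the validation of a new nominee if it comes from the reserve scout, or if it comes from scout $x$ and an alarm of level $x$ has been raised. Ignore other nominations.
> 4. If $t\ge\mathit{cap}$, cancel all running screening tests.
>
> Before each selection, discard every modification that has no unfinished job.

There is at most one alarm. If it has level $x$, then $N_0-t\ge x\Lambda$ at that moment. Hence no nomination of scout $x$ has been ignored, since an earlier one would itself have raised the alarm.

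**Theorem 4.3 (Consistency and budget of SR).** *For every selection rule and all reward distributions on $[0,1]$, SR is $\delta$-consistent. On every run, it uses at most*

$$KV(\delta)+O\big(K^{3/5}\log^2K\,\log(1/\delta)+K^{4/5}\log^4K\big)$$

*simulations.*

**Remark.** For $a=0.501$ and $b=0.504$, this contains both conclusions of Theorem 4.2 of Hoock and Teytaud. In that case $D\approx1.8\cdot10^{-5}$, and $D\,V(\delta)$ lies between $L$ and $L+0.0061$.

**Proof.** *Step 1: the budget.* Every simulation belongs to a job. At an alarm we have $t\le N_0-R\Lambda$, which is below the new cap. So screening uses at most $\mathit{cap}+1$ simulations, for the final value of the cap. By (6), screening and the validations authorized by the alarm together cost at most

$$N_1+1\le KV(\delta)+O(K^{3/5}\Lambda\log^2K).$$

We have $x\ell_x=O(R\Lambda+x\log K)$. By Lemma 4.2, the scouts $x\in X$ cost

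$$O\Big(\frac{K\log^5K}{A^2}\sum_{x\in X}(R\Lambda+x\log K)\Big)=O\big(K^{3/5}\Lambda\log^2K+K^{4/5}\log^4K\big).$$

The reserve scout and its validations cost $O(KR\Lambda\log^5K/A^2)=O(K^{3/5}\Lambda\log K)$. Substituting $\Lambda=L+\log K$ gives the budget.

*Step 2: a good event.* Let $\mathcal G$ be the event that all of the following hold:

- the bound (4) holds;
- the screening tape of every $s$ with $\mu_s\le a$ has $Z_{\bar n}<-h$;
- all $O(K\log^2K)$ potential validation tapes are accurate;
- the reserve scout does not fail.

Then $P(\mathcal G^c)=O(K\log^2K)\,e^{-4\Lambda}=O(\delta/K^2)$. On $\mathcal G$, nothing of efficiency at most $a$ is accepted.

A run that accepts nothing completes all its scout jobs and validation jobs. If $Q\ge q_R$, the reserve scout therefore forces an acceptance on $\mathcal G$, and consistency follows. Assume from now on that $Q<q_R$.

*Step 3: on $\mathcal G$, no screening test is cancelled.* Recall that $F\ge t+1$ while a test is running. It suffices to show that $F\le\mathit{cap}$ at every execution of instruction 4, up to and including the first one with $t\ge\mathit{cap}$.

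Suppose first that there has been no alarm. During the phases, $F\le N_0+|X|Y$. After the last phase, at most $R\Lambda+(|X|+1)Y+2\le2R\Lambda$ steps are made until $t$ reaches the cap. Since $Q<A^2/R$, (5) shows that these steps add at most $Y$ to $F$. Hence $F\le N_1$.

Now consider an alarm of level $x$, and put $\rho=R/x\le1$. Just before the barrier moves, $F\le N_0+|X|Y+G\le N_1$. A running test at position $z$ has $z+h\le H$. If it still runs after the move, (1) bounds its new value of $v$ by

$$\frac{z+h-d_x+w}D=\frac{z+h-\rho H}D\le(1-\rho)\frac{z+h}D\le(1-\rho)\,v(z).$$

If the move stops the test, its new value is $0$. Since $t\le N_1-x\Lambda$, the new forecast is at most

$$t+(1-\rho)(F-t)=\rho t+(1-\rho)F\le N_1-R\Lambda .$$

By (4), later screening steps increase it by at most

$$C_1\big(\sqrt{K\bar n\Lambda q_R}+\sqrt K\Lambda\big)=O(K^{7/10}\Lambda\log^2K).$$

This is at most $R\Lambda/2$, because $R=C_3K^{4/5}/\log^2K$. So $F$ never exceeds the new cap.

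*Step 4: missing a good modification.* Fix $s$ with $\mu_s\ge b$. Suppose that $\mathcal G$ holds and nothing is accepted. By Step 3, the screening test of $s$ stopped at a barrier.

If there was no alarm, the original test of $s$ stops on its tape. This has probability at most $\delta'$.

If there was an alarm of level $x$, the screening walk of $s$ reaches $-h+d_x$ or less. We claim that scout $x$ also failed. Either this scout raised the alarm by a nomination, or $Q\ge q_x$ by (5). In both cases, had it not failed, it would have had a nominee of efficiency at least $a+\eta/2$, where $\eta$ is the scale of the nomination. That nominee would have been validated and accepted, which proves the claim.

The event about the walk and the failure of scout $x$ are determined by disjoint tapes and random sets. They are therefore independent, whatever the selection rule. By (2), Lemma 2.1 and Lemma 4.2, their joint probability is at most

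$$e^{-h+d_x}\cdot Ke^{-\ell_x}\le e^w\delta K^{-3}.$$

Summing over $x\in X$, the total probability of error is at most $\delta'+O(\delta/K^2)\le\delta$. □

## 5 Optimality and the price of an arbitrary selection rule

In this section $K$ exceeds a large constant. The lower bounds use Bernoulli rewards, with one tape per modification. We write $T_s$ for the total number of simulations of $s$.

### 5.1 The leading term

The following is the usual embedding of one coordinate into an OR; compare Zhu *et al.* (2023) and Suruga (2026).

**Proposition 5.1.** *Consider a race with finite budget that is $\delta$-consistent under some rule. When all efficiencies equal $a$, its expected cost under that rule is at least $KV(\delta)-O(\Lambda)$.*

**Proof.** Fix $s$ and build a test of one coin as follows. Run the race with the coin as modification $s$, and generate Bernoulli$(a)$ rewards for the others. If the race ends without accepting $s$, stop. Otherwise continue with a fresh optimal test of risk $\delta/K$.

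This test has risk at most $(1+1/K)\delta$. So, when all efficiencies equal $a$,

$$E\,T_s+P(s\text{ is accepted})\,V(\delta/K)\ge V\big((1+\tfrac1K)\delta\big).$$

Sum over $s$, and use (3) together with $V(\delta/K)=O(\Lambda)$. □

### 5.2 The second-order term

Let $0<\xi<b-a$, and put $\kappa=1/(a(1-a))$ and $n_1=L/(2\kappa\xi^2)$. By convexity,

$$\mathrm{kl}(a+\xi,b)\le(1-\xi)D. \tag{7}$$

Call the acceptance of $s$ *hasty* if $\mu_s=a$ or $T_s\le n_1$.

**Lemma 5.2 (Changes of measure).** *Fix a rule and a race that is $\delta$-consistent under it, with budget $N\le2KL/D$. Let $P$ be an instance with efficiencies in $\{a,a+\xi\}$.*

1. *Let $P'$ be obtained by lowering $\mu_s$ from $a+\xi$ to $a$. If an event $E$ depends on the tape of $s$ only through its first $n$ bits, then $P(E)^2\le e^{\kappa n\xi^2}P'(E)$.*
2. *A hasty acceptance has probability at most $K\delta^{1/4}$.*
3. *There is a constant $c_0>0$ such that, for nonempty $I\subseteq S$ and $x\ge L$,*
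$$P\Big(\text{nothing is accepted},\ \sum_{s\in I}T_s\,\mathrm{kl}(\mu_s,b)\le|I|L-x\Big)\le3Ke^{-c_0x/K}.$$

**Proof.** Under $P'$, the likelihood ratio of the first $n$ bits has second moment $(1+\kappa\xi^2)^n$. The Cauchy–Schwarz inequality gives part 1.

A modification of efficiency $a$ is accepted with probability at most $\delta$. By part 1, one of efficiency $a+\xi$ is accepted with $T_s\le n_1$ with probability at most $(e^{L/2}\delta)^{1/2}=\delta^{1/4}$. This gives part 2.

For part 3, let $W_s$ be the log-likelihood ratio of $b$ against $\mu_s$ on the observed bits of $s$. The sum

$$M=\sum_{s\in I}\big(W_s+T_s\,\mathrm{kl}(\mu_s,b)\big)$$

is the final value of a martingale with at most $N$ bounded increments. Since $x^2/N\ge Dx/(2K)$, we have $P(M\le-x/2)\le2e^{-cx/K}$ for a constant $c>0$.

If $M>-x/2$ and the event in part 3 occurs, then some $s\in I$ has $W_s\ge-L+x/(2K)$. When $\mu_s$ is changed to $b$, accepting nothing has probability at most $e^{-L}$. Hence

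$$P\big(\text{nothing is accepted},\ W_s\ge-L+\tfrac x{2K}\big)\le e^{-x/(2K)}.$$

A union bound over $s$ finishes the proof. □

**Theorem 5.3 (The exponent $3/5$ is optimal).** *There are constants $c,C>0$ such that, if $L\ge CK^{2/5}\log K$, then*

$$c\,K^{3/5}L\le N_{\rm any}-KV(\delta)\le C\,K^{3/5}L\log^2K .$$

**Proof.** The upper bound follows from Theorem 4.3. For the lower bound, Lemma 2.1 gives $KV(\delta)\le KL/D+O(K)$, and $K=o(K^{3/5}L)$ in the stated range. So it suffices to exclude the budget

$$N=KL/D+\gamma K^{3/5}L$$

for a small constant $\gamma>0$. We choose $\gamma$ first and $C$ afterwards. Suppose that a race is $\delta$-consistent with this budget under all rules. Take

$$\xi=K^{-2/5},\qquad n_0=\lceil3\gamma K^{3/5}L\rceil,\qquad n_1=K^{4/5}L/(2\kappa).$$

*The rule.* Select the survivor of smallest index, with one exception. The first modification to survive its $n_0$-th simulation is *postponed*: it is selected again only when it is the last survivor.

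Let $E_i$ be the event that $i$ is postponed. Let $P_i$ be the instance in which modifications $1,\dots,i$ have efficiency $a+\xi$ and the others have efficiency $a$. The event $E_i$ does not depend on the tapes of index greater than $i$, so $P_K(E_i)=P_i(E_i)$. We show that this probability is $o(1/K)$, uniformly in $i$.

Put $T_{-i}=\sum_{s\ne i}T_s$ and

$$B_i=E_i\cap\{T_{-i}<N-n_1\}.$$

*The race is unlikely to save enough simulations to validate $i$.* On $E_i$, the value of $T_{-i}$ is final before bit $n_0+1$ of tape $i$ is read. So $B_i$ depends on that tape only through its first $n_0$ bits.

Under $P_{i-1}$, every acceptance on $E_i$ is hasty, because all survivors have efficiency $a$. On $B_i$ we also have

$$\sum_{s\ne i}T_s\,\mathrm{kl}(\mu_s,b)\le D\,T_{-i}\le(K-1)L-Dn_1/2 .$$

Parts 2 and 3 of Lemma 5.2 give

$$P_{i-1}(B_i)\le4K\exp(-c_1K^{-1/5}L),$$

where $c_1>0$ does not depend on $\gamma$. Now $\kappa n_0\xi^2\le4\kappa\gamma K^{-1/5}L$. If $\gamma\le c_1/(8\kappa)$, part 1 yields

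$$P_i(B_i)\le2\sqrt K\exp(-c_1K^{-1/5}L/4)=o(1/K).$$

*Otherwise both answers are unlikely.* On $E_i\setminus B_i$ we have $T_i\le n_1$. Under $P_i$, every acceptance on this event is therefore hasty, which has probability at most $K\delta^{1/4}=o(1/K)$.

On $E_i$ we also have

$$D\,T_{-i}\le D(N-n_0)\le(K-1)L-D\gamma K^{3/5}L .$$

By part 3, the $P_i$-probability that $E_i$ occurs and nothing is accepted is at most $3K\exp(-c_0D\gamma K^{-2/5}L)$. This is $o(1/K)$ when $C$ is large enough. Thus $P_K(E_i)=o(1/K)$, and under $P_K$ a postponement has probability $o(1)$.

*Runs without postponement.* In such a run, every $T_s$ is at most $n_0\le n_1$. Any acceptance is then hasty, which has probability $o(1)$. If $\gamma\le1/(2D)$, then under $P_K$ inequality (7) gives

$$\sum_sT_s\,\mathrm{kl}(\mu_s,b)\le(1-\xi)DN\le KL-\tfrac12K^{3/5}L .$$

By part 3, accepting nothing also has probability $o(1)$.

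These cases cover all runs, and their total $P_K$-probability is $o(1)$. This is a contradiction. □

**Theorem 5.4 (Races with their own rule).** *For all $\delta\le1/2$,*

$$N_{\rm own}\le KV(\delta)+O(\sqrt K\,\Lambda\log^4K).$$

*There are constants $c,C>0$ such that $N_{\rm own}\ge KV(\delta)+c\sqrt K\,L$ whenever $L\ge C\sqrt K\log K$.*

**Proof.** *Upper bound.* Take $A=R=\sqrt K\log^3K$, and define $Y$, $X$, the phases and $N_1$ from these values as in Section 4. Run only the screening tests. When a test stops, keep its modification but cease selecting it. Accept a modification whose test is still running after $\bar n$ steps. If all tests stop, discard everything.

Interrupt screening in two cases.

- The forecast grows by more than $Y$ during a phase $x$.
- The count $t$ reaches $N_1$ while a test is running. Then $F$ has grown by more than $Y$ since the last phase ended. This took at most $2x\Lambda$ steps, where in this case we set $x=A+(|X|+1)Y/\Lambda=O(A\log K)$.

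In either case, run $\mathit{scout}(A^2/x,4\Lambda)$ and validate its nominees. Accept one whose validation succeeds, and discard everything if there is none. This costs $O(K\Lambda x\log^5K/A^2)\le x\Lambda$. The total is at most $N_0$ in the first case and $N_0+O(A\Lambda\log K)$ in the second. An uninterrupted run costs at most $N_1+1$.

Define the good event as in Step 2 of Theorem 4.3, now requiring that none of the $|X|+1$ possible scouts fails. Its complement has probability $O(\delta/K^2)$. On this event, every acceptance is correct. Also, an interruption implies $Q\ge A^2/x$ by (5), so it leads to an acceptance. Without an interruption, the test of a given modification of efficiency at least $b$ stops with probability at most $\delta'$. The race is therefore $\delta$-consistent.

*Lower bound.* As before, it suffices to exclude the budget $N=KL/D+\gamma\sqrt K\,L$ for a small constant $\gamma>0$. Give every modification the efficiency $a+\xi$, with $\xi=\sqrt{D/(4\kappa K)}$. Then $n_1=2KL/D\ge N$, so every acceptance is hasty.

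For small $\gamma$, (7) gives $\sum_sT_s\,\mathrm{kl}(\mu_s,b)\le KL-c'\sqrt K\,L$ with a constant $c'>0$. Lemma 5.2 now implies

$$1\le K\delta^{1/4}+3K\exp(-c_0c'L/\sqrt K),$$

which is false when $C$ is large. □

## 6 Conclusions

The guarantee of Hoock and Teytaud can be met, under every selection rule and on every run, at the asymptotic cost of one optimal one-sided test per modification. Multiple testing, intermediate efficiencies and an unfavourable schedule add only lower-order terms. For small risks, giving up control of the schedule raises the second-order exponent from $1/2$ to $3/5$. A rule that postpones a single modification already forces this increase.

The lower-order constants have not been optimized and are large. We make no claim about the performance of SR on small populations.

**Further work.** A factor $\log^2K$ separates the two bounds of Theorem 5.3. The second-order term of $N_{\rm any}$ remains undetermined when $L$ is much smaller than $K^{2/5}\log K$, and we do not expect the term $K^{4/5}\log^4K$ to be optimal there. Countable sets of modifications are not treated here.
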